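# Estimating Derivatives from Quantized Data Without Dither

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal $f$ is read at the times $i/n$ by a uniform quantizer of step $\delta$, with no noise or dither added. Wahba proposed estimating $f'(t_0)$ from the function $g$ that minimizes $\int (g^{(m)})^2$ among those consistent with the readings. We find the accuracy of this estimate at an interior point, for large $n$ and small $\delta$. Put
$$\ell=\max\{1/n,\ (\delta/n)^{1/(\alpha+1)},\ \delta\}.$$
Suppose that $f$ is bounded, that $f\in C^\alpha$ near $t_0$ with $1<\alpha\le 2m$, and that $f'(t_0)\ne0$. For most settings of the gain and offset of the quantizer the error is then $O(\ell^{\alpha-1})$, which is best possible. For Gaussian signals of Sobolev type with noninteger smoothness $\alpha\in(1,2m)$, including Wahba's model, the same rate holds and is optimal in probability with the quantizer fixed.

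For the cubic spline and the once integrated Wiener process, every moment of the error is optimal within a constant factor. The mean square error has order $1/n+(\delta/n)^{2/5}+\delta\log(1/\delta)$. If also $n^{-3/2}\ll\delta\ll n^{-2/3}$, the normalized error has a limiting distribution. It is given by an obstacle problem in a random lattice, and its tail has order $x^{-5}$.

## 1. Introduction

A distant instrument reads a signal $f(t)$, $0\le t\le1$, at the times $t_i=i/n$, $i=0,\dots,n$. Each reading passes through a converter whose thresholds are the multiples of $\delta$, and which we assume never saturates. What reaches the experimenter is the cell in which the reading fell:
$$a_i\le f(t_i)<b_i,\qquad a_i\in\delta\mathbb Z,\quad b_i=a_i+\delta. \tag{1.1}$$
The quantity wanted is $f'(t_0)$, where $0<t_0<1$.

Fix $m\ge2$. A *smoothest function* $\hat f$ is any minimizer of $\int_0^1(g^{(m)})^2$ subject to $a_i\le g(t_i)\le b_i$ for all $i$. By a theorem of Ritter it is a natural spline of degree $2m-1$. Wahba [15] proposed $\hat f'(t_0)$ as the estimate, and identified it as a kind of maximum likelihood estimate when $f$ is a polynomial plus an integrated Wiener process. She cautioned that coarse quantization need not behave like roundoff error. Her report leaves open how accurate the estimate is, and whether another would do better.

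The answer to both questions depends on one length. For a signal of smoothness $\alpha>1$, let
$$\ell=\max\{1/n,\ (\delta/n)^{1/(\alpha+1)},\ \delta\}. \tag{1.2}$$
Under the hypotheses of Theorems 1 and 2, the error in the $j$th derivative has order $\ell^{\alpha-j}$. There are three ranges.

- If $\delta\le n^{-\alpha}$, then $\ell$ is the spacing of the samples.
- If $\delta\ge n^{-1/\alpha}$, it is roughly the spacing of the threshold crossings.
- In between, it is the typical spacing of the samples that fall within $\ell^\alpha$ of a threshold.

The customary substitutes for (1.1) give other answers. Using only the fact that each reading is known within $\delta$ leads to the length $\max\{1/n,\delta^{1/\alpha}\}$. Treating the errors as independent Gaussian noise of variance $\delta^2/12$, in the spirit of [3], leads to $\max\{1/n,(\delta^2/n)^{1/(2\alpha+1)}\}$. For $\alpha=4$ and $\delta=1/n$ these give errors $n^{-3/4}$ and $n^{-1}$ in the first derivative, whereas (1.2) gives $n^{-6/5}$. For $\delta\gg n^{-1/(2\alpha-1)}$, on the other hand, the noise model promises more than any estimate can deliver.

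The exponent $1/(\alpha+1)$ is familiar from boundary estimation and from regression with independent irregular errors [8], [9]. The benefit of respecting the cells is known for band-limited and finite-dimensional signals [12], [13]. Independent uniform errors can be produced by dithering each reading, but in (1.1) the errors are functions of the signal. Related work treats constrained splines as posterior modes [2], ordinary smoothing splines for quantized noisy data [10], and tangents to digitized convex curves [14]. We know of no earlier matching upper and lower bounds for $\hat f'(t_0)$ under (1.1).

In Section 2 we treat a fixed signal with $1<\alpha\le2m$ and $f'(t_0)\ne0$, for most settings of the converter. In Section 3 the converter is fixed and the signal is a Gaussian process of Sobolev type. Sections 4 and 5 concern $m=2$. There we bound the error by a rational approximation to the slope, and for Wahba's model we obtain the order of every moment and a limiting distribution.

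All statements hold for every choice of smoothest function. The letters $C,c$ denote positive constants independent of $n$ and $\delta$, and $\asymp$ means that a ratio lies between two such constants.

## 2. The Accuracy of the Smoothest Function

Write $f\in C^\alpha$ if $f^{(d)}$ is Hölder continuous of exponent $\alpha-d$, where $d=\lceil\alpha\rceil-1$. The converter with gain $\lambda\in[1,2]$ and offset $u\in[0,\delta)$ has thresholds $(\delta\mathbb Z-u)/\lambda$. One setting $(\lambda,u)$ is used for the whole record.

**Theorem 1.** *Let $1<\alpha\le2m$. Let $f$ be bounded on $[0,1]$ and of class $C^\alpha$ near $t_0$, with $f'(t_0)\ne0$. For each $\gamma\in(0,1)$ there are $M,c,\ell_0>0$ such that, if $\ell\le\ell_0$, the following hold for all but a fraction $\gamma$ of the settings $(\lambda,u)$.*

*(i) For $0\le j<\min(m,\alpha)$,*
$$|\hat f^{(j)}(t_0)-f^{(j)}(t_0)|\le M\ell^{\alpha-j}.$$

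*(ii) For $1\le j<\min(m,\alpha)$ there is an $h$ with $\|h\|_{C^\alpha}\le1$ and $h^{(j)}(t_0)\ge c\ell^{\alpha-j}$ such that $f+h$ and $f$ give the same data.*

Thus one estimate, with no smoothing parameter, has the best rate for all these $\alpha$ at once.

Let $I_R=[-R,R]$, and let $\|\cdot\|_R$ be the norm of $L^2(I_R)$. Lemma 1 is an inequality of Caccioppoli type. Iterating such inequalities is a standard device of elliptic theory [6].

**Lemma 1.** *Let $U,G\in H^m(I_{2R})$. Suppose that*
$$\int U^{(m)}\,[\chi(G-U)]^{(m)}\ge0 \tag{2.1}$$
*for every smooth $\chi$, $0\le\chi\le1$, supported in the interior of $I_{2R}$. Then, with $C=C(m)$,*
$$R^m\|U^{(m)}\|_R\le C\big(\|U\|_{2R}+\|G\|_{2R}+R^m\|G^{(m)}\|_{2R}\big).$$

**Proof.** By scaling take $R=1$, and take all norms over $I_2$. Let $\chi=\zeta^{2m}$, where $\zeta$ is a cutoff equal to 1 on $I_1$. Put $V=U-G$, $e_j=\|\zeta^jV^{(j)}\|$ and $e=\sum_{j<m}e_j$. Leibniz's rule gives
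$$(\chi V)^{(m)}=\zeta^m(\zeta^mV^{(m)}+r),\qquad \|r\|\le Ce.$$
By (2.1), $e_m^2\le Ce_me+\|G^{(m)}\|(e_m+Ce)$, so $e_m\le C(e+\|G^{(m)}\|)$.

Integration by parts gives $e_j^2\le Ce_{j-1}(e_j+e_{j+1})$ for $1\le j<m$. By induction, $e_j\le\varepsilon e_{j+1}+C_\varepsilon e_0$ for every $\varepsilon>0$. Taking $\varepsilon$ small yields $e_m\le C(e_0+\|G^{(m)}\|)$. ∎

**Lemma 2.** *Let an interval $I$ be divided into at least $2m$ pieces of length $\rho$, each containing a point where $|U|\le\eta$. Then, with $C=C(m)$,*
$$\|U\|_{L^2(I)}\le C\rho^m\|U^{(m)}\|_{L^2(I)}+C\eta|I|^{1/2}.$$

**Proof.** In a block of $2m$ pieces, choose such points in alternate pieces. They are at least $\rho$ apart, so the polynomial of degree less than $m$ interpolating $U$ there is bounded by $C\eta$ on the block. By Rolle's theorem, each derivative of the remainder of order less than $m$ has a zero. The $L^2$ norm of the remainder on the block is therefore at most $(2m\rho)^m$ times that of $U^{(m)}$. Cover $I$ by blocks with overlap at most two. ∎

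The next two lemmas will serve in Section 3 as well. Let $A\ge1$ and $J=\{t:|t-t_0|\le\ell^{1/2}\}$. Suppose the data are given by (1.1), and that on $J$
$$f=u+\lambda\phi+\phi_0,\qquad A^{-1}\le|\phi'|\le A,\qquad|\phi_0'|\le(2A)^{-1}. \tag{2.2}$$
Here $\phi,\phi_0\in C^1(J)$ are fixed, $\lambda$ is uniform on $[1,2]$, and $u$ is independent of $\lambda$ and uniform modulo $\delta$.

Fine quantization can make the errors nearly independent in pairs [7]. We need a quantitative statement of this kind for the rare readings close to a threshold.

**Lemma 3.** *Let $I\subset J$ be a closed interval of length $\rho\ell$, $\rho\ge1$. Except with probability $C(A)\rho^{-1/2}$, $I$ contains a sample with $b_i-f(t_i)\le\ell^\alpha$ and a sample with $f(t_i)-a_i\le\ell^\alpha$. In that case it contains a point where $|\hat f-f|\le\ell^\alpha$.*

**Proof.** Let $\varepsilon=\min(1/2,\ell^\alpha/\delta)$. The number $N$ of samples in $I$ is at least $n\ell\rho/2$. By (1.2),
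$$N\varepsilon\ge\rho/4,\qquad n\delta/N\le2/\rho. \tag{2.3}$$
Let $S$ count the samples for which $f(t_i)/\delta$ lies, modulo 1, in a given arc of length $\varepsilon$. Then $ES=N\varepsilon$.

Given $\lambda$, the samples $i\ne k$ are both counted with probability $T(\Delta)$, where
$$T(y)=(\varepsilon-\operatorname{dist}(y,\mathbb Z))_+,\qquad \Delta=|f(t_i)-f(t_k)|/\delta.$$
Put $D=|\phi(t_i)-\phi(t_k)|/\delta$, so that $D\ge|i-k|/(An\delta)$. By (2.2), $\Delta$ is uniform on an interval of length $D$ inside $[D/2,5D/2]$.

The integral of $T$ over a period is $\varepsilon^2$, so $ET(\Delta)\le\varepsilon^2(1+1/D)$. If $D\le1/5$, then $T(\Delta)=0$ unless $D\le2\varepsilon$. The covariance of the two indicators is therefore at most
$$\varepsilon\,1_{\{D\le2\varepsilon\}}+\varepsilon^2\min(5,1/D).$$
Using $\min(5,1/D)\le(5/D)^{1/2}$ and summing, we get
$$\operatorname{Var}S\le N\varepsilon+CN\varepsilon^2\big(n\delta+(n\delta N)^{1/2}\big).$$
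Chebyshev's inequality and (2.3) give $\Pr(S=0)\le C\rho^{-1/2}$. Apply this to the arcs $[1-\varepsilon,1)$ and $[0,\varepsilon)$. The last assertion follows from the intermediate value theorem. ∎

For a polynomial $P$ of degree less than $2m$, write
$$F(x)=\ell^{-\alpha}(f-P)(t_0+\ell x),\qquad \hat F(x)=\ell^{-\alpha}(\hat f-P)(t_0+\ell x). \tag{2.4}$$
Smoothness of the signal will enter only through the conditions
$$|f|,|P|\le A\ \text{ on }[0,1],\qquad |F(x)|+|F'(x)|\le A(1+|x|)^{2m}\ \text{ for }|x|\le\ell^{-1/2}. \tag{2.5}$$

**Lemma 4.** *Let $1<\alpha\le2m$ and $\sigma=(\alpha-1)/(4m)$. There is an exponent $\nu=\nu(m,\alpha)$, and for each $A$ and $\gamma\in(0,1)$ there are $M,c_0,\ell_0>0$, with the following property. If $\ell\le\ell_0$, then outside a set of $(\lambda,u)$ of probability at most $\gamma$, every $f$ satisfying (2.2) and (2.5) satisfies:*

*(a) $\|\hat F\|_R+\|\hat F^{(m)}\|_R\le MR^\nu$ for $1\le R\le\ell^{-\sigma}/4$.*

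*(b) For $1\le j<m$ and $|\theta|\le c_0$, the signals $f+\theta h_j$ and $f$ give the same data.*

*Here $h_j(t)=\ell^\alpha\psi_j((t-t_0)/\ell)$, where $\psi_j$ is supported in $I_1$, does not depend on $f$, and satisfies $\psi_j^{(j)}(0)=1$ and $\|\psi_j\|_{C^{2m+1}}\le M$.*

**Proof.** Call $G$ *admissible on $I_R$* if $g(t)=P(t)+\ell^\alpha G((t-t_0)/\ell)$ satisfies the constraints at all samples with $|t_i-t_0|\le R\ell$. If $G$ is admissible on $I_{2R}$, then (2.1) holds with $U=\hat F$. Indeed, $\hat F+\varepsilon\chi(G-\hat F)$ satisfies all the constraints for $0\le\varepsilon\le1$, and $P$ contributes nothing to the first variation because $P^{(2m)}=0$.

Let $R$ range over the powers of two in $[1,\ell^{-\sigma}]$, and let $R_1$ be the largest. Note that $\sigma<1/2$. We first construct, except with probability $\gamma/2$, an admissible $G$ on each $I_R$ with
$$\|G\|_{C^m(I_R)}\le CR^{\nu_0},\qquad\nu_0=\nu_0(m). \tag{2.6}$$

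*Case 1: $\ell=1/n$.* In the variable $x$ the samples are a unit apart. Interpolate $F$ at them by disjoint bumps of fixed shape.

*Case 2: $\ell=(\delta/n)^{1/(\alpha+1)}$.* There are at most $3Rn\ell$ samples in $I_R$. Each reading is within $\eta\ell^\alpha$ of a threshold with probability at most $2\eta\ell^\alpha/\delta$. The chance that this happens to any of them is at most $6R\eta$. Take $\eta=\gamma/(24R^2)$, so that these probabilities sum over $R$ to at most $\gamma/2$. Outside the exceptional set, any function within $\eta$ of $F$ is admissible. Mollifying $F$ at scale $cR^{-2m-2}$ gives (2.6).

*Case 3: $\ell=\delta$.* On $J$ we have $(2A)^{-1}\le|f'|\le3A$. In the variable $x$, consecutive threshold crossings are thus between $(3A)^{-1}$ and $2A$ apart. Interpolate $F$ by disjoint bumps of fixed shape at the crossings in $I_{R+2A}$. On the corresponding time interval,
$$|g'-f'|\le C\ell^{\alpha-1}R^{2m}\le C\ell^{(\alpha-1)/2}.$$
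For small $\ell$, then, $g$ is monotone and agrees with $f$ at the crossings. Between consecutive crossings it stays in the same closed cell as $f$, so $G$ is admissible.

Next we need a crude global bound. Interpolating all the values $f(t_i)$ by bumps of width $1/n$ shows that $\|\hat f^{(m)}\|_{L^2}\le Cn^m$. Lemma 2 with $\rho=1/n$ gives $\|\hat f\|_{L^2}\le C$. Hence
$$\|\hat F\|_{R_1}\le C\ell^{-\alpha-1/2}\le CR_1^\nu, \tag{2.7}$$
where we fix $\nu=\nu_0+2m+1+(\alpha+1/2)/\sigma$.

Let $\kappa$ be a small negative power of two, and divide each $I_R$ into pieces of length $\kappa R$. The failure probabilities of Lemma 3, summed over all pieces and all $R\ge R_0$, total at most $C\kappa^{-3/2}R_0^{-1/2}$. Choose $R_0\ge1/\kappa$ to make this at most $\gamma/2$.

Outside this second exceptional set, every piece contains a point where $|\hat F|\le1+A(1+R)^{2m}$. Lemmas 1 and 2 and (2.6) give
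$$\|\hat F\|_R\le C(m)\kappa^m\|\hat F\|_{2R}+CR^\nu,\qquad R_0\le R\le R_1/2.$$
Take $\kappa$ so small that $C(m)\kappa^m2^\nu\le1/2$. Descending from (2.7), we obtain $\|\hat F\|_R\le CR^\nu$ for $R_0\le R\le R_1$. Lemma 1 then bounds $\|\hat F^{(m)}\|_R$ for $R_0\le R\le R_1/2$. The other values of $R$ in (a) follow by monotonicity.

For (b), let $x_*$ be the rescaled sample nearest 0, and put
$$\psi_j(x)=\zeta(x)(x^j-x_*^j)/j!.$$
Here $\zeta$ is a cutoff equal to 1 near 0 and supported in $|x|\le\gamma/(24A)$. Then $|\psi_j|\le1$. Take $c_0=\gamma/25$.

In Case 1, $h_j$ vanishes at every sample. In Case 2, use the event already imposed for $R=1$. In Case 3 no exceptional set was needed for (2.6), so we may exclude the event, of probability $\gamma/2$, that $f(t_0)$ is within $\gamma\delta/4$ of a threshold. Then $f$ stays at least $\gamma\delta/8$ from the thresholds on the support of $h_j$, while $|\theta h_j|\le c_0\delta$. ∎

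**Proof of Theorem 1.** Reading $f$ with the setting $(\lambda,u)$ amounts to reading $\lambda f+u$ by (1.1), and smoothest functions transform in the same way. Take $\phi=f$ and $\phi_0=0$. Let $P$ be the Taylor polynomial of $\lambda f+u$ at $t_0$, of degree $\lceil\alpha\rceil-1$. Then (2.2) and (2.5) hold with a fixed $A$ when $\ell$ is small.

Lemma 4(a) with $R=1$ and the Sobolev inequality bound $\hat F^{(j)}(0)$ for $j<m$. This is (i). The $C^\alpha$ norm of $h_j$ is bounded, so a small fixed multiple of $h_j$ gives (ii). ∎

**Remarks.** The exceptional settings cannot be dispensed with. If $f(t)=t$, $\delta=1/n$, $\lambda=1$ and $u=\delta/2$, every reading is at the center of its cell. A bump of height $\delta/4$ and width $\delta^{1/\alpha}$ is then invisible. Constant signals show in the same way that the hypothesis $f'(t_0)\neq0$ cannot simply be dropped.

## 3. Optimality in the Statistical Model

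When the signal is random, its own value and slope at $t_0$ can play the parts of offset and gain.

Let $Y$ be a continuous Gaussian process on $[0,1]$, and let $\mathcal H$ be the reproducing kernel Hilbert space of its covariance. We say that $Y$ has *Sobolev type with smoothness $\alpha$* if

1. $\mathcal H$ is contained in $H^{\alpha+1/2}[0,1]$, and the mean of $Y$ belongs to $H^{\alpha+1/2}[0,1]$;
2. $\mathcal H$ contains every function of $H^{\alpha+1/2}[0,1]$ supported in some fixed neighborhood of $t_0$.

Wahba's model is
$$Y(t)=\sum_{k=0}^{m-1}\theta_k\frac{t^k}{k!}+\int_0^t\frac{(t-s)^{m-1}}{(m-1)!}\,dW(s), \tag{3.1}$$
where $W$ is a Wiener process. Here $\mathcal H$ consists of the functions in $H^m$ whose derivatives of order less than $m$ vanish at 0, so $\alpha=m-1/2$. Stationary processes with spectral density comparable to $(1+\xi^2)^{-\alpha-1/2}$ are also included.

**Theorem 2.** *Let $Y$ have Sobolev type with noninteger smoothness $\alpha\in(1,2m)$, and let $f=Y$ be read by (1.1). Let $1\le j<\min(m,\alpha)$. For each $\gamma\in(0,1)$ there are $M,c,\ell_0>0$ such that, whenever $\ell\le\ell_0$,*
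$$\Pr\big(|\hat f^{(j)}(t_0)-Y^{(j)}(t_0)|\le M\ell^{\alpha-j}\big)\ge1-\gamma, \tag{3.2}$$
*while every estimate $T$ based on the data satisfies*
$$\Pr\big(|T-Y^{(j)}(t_0)|\ge c\ell^{\alpha-j}\big)\ge1-\gamma. \tag{3.3}$$

The estimate $T$ may use full knowledge of the law of $Y$.

**Proof.** Let $d=\lfloor\alpha\rfloor$. By the closed graph theorem and the Sobolev embedding, $\mathcal H$ embeds continuously in $C^\alpha$. Thus $Y$ has $d$ continuous derivatives, and
$$E|Y^{(d)}(t)-Y^{(d)}(t')|^2\le C|t-t'|^{2(\alpha-d)}.$$
Let $P$ be its Taylor polynomial of degree $d$ at $t_0$. Then $F^{(d)}$ satisfies the same inequality, and $F^{(k)}(0)=0$ for $k\le d$. The usual chaining bound for Gaussian processes gives
$$E\sup_{I_R}(|F|+|F'|)\le CR^\alpha,\qquad1\le R\le2\ell^{-1/2}.$$
Multiply by $R^{-2m}$ and sum over powers of two. Since $\alpha<2m$, condition (2.5) holds with probability at least $1-\gamma$ if $A$ is large, uniformly for small $\ell$.

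The space $\mathcal H$ contains functions $e_0,e_1$ equal to $1$ and $t-t_0$ near $t_0$. Write
$$Y=Y^\perp+\xi_0e_0+\xi_1e_1, \tag{3.4}$$
where $(\xi_0,\xi_1)$ is a nonsingular normal vector independent of $Y^\perp$. Put
$$u=Y(t_0),\qquad\beta=Y'(t_0),\qquad\phi_0(t)=Y(t)-u-\beta(t-t_0).$$
Near $t_0$ the function $\phi_0$ depends only on $Y^\perp$, and $\sup_J|\phi_0'|\to0$ as $\ell\to0$.

Given $Y^\perp$, the pair $(u,\beta)$ is normal with a fixed nonsingular covariance. Hence, for all $\delta\le1$, the conditional density of $(u\bmod\delta,\beta)$ is at most a constant $C_0$, relative to uniform probability times Lebesgue measure.

Choose an integer $L$ with $\Pr(2^{-L}\le|\beta|\le2^L)\ge1-\gamma$, and take $A\ge2^L$. On this event, $\beta(t-t_0)=\lambda\phi(t)$, where $\lambda\in[1,2]$ and $\phi$ is one of the $4L$ functions $\pm2^k(t-t_0)$, $-L\le k<L$. Apply Lemma 4 to each of them, conditionally on $Y^\perp$, with $\gamma/(4LC_02^L)$ in place of $\gamma$. For small $\ell$, conclusions (a) and (b) hold with probability at least $1-4\gamma$. Since $\gamma$ is arbitrary, (a) proves (3.2).

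For (3.3), let $h=h_j$. Scaling shows that $h$ is bounded in $H^{\alpha+1/2}$. By condition 2 and the closed graph theorem, it is bounded in $\mathcal H$. We can therefore write $Y=Y^\circ+\xi h$, where $\xi$ is normal, independent of $Y^\circ$, and has density at most $C$.

Fix $Y^\circ$, and consider the set of $\xi$ for which (b) holds and $|T-Y^{(j)}(t_0)|<c\ell^{\alpha-j}$. Two points of this set within $c_0$ of each other give the same $T$. They are then within $2c$ of each other, because $h^{(j)}(t_0)=\ell^{\alpha-j}$. So the set meets each interval of length $c_0$ in measure at most $2c$. Since the normal density is unimodal, its probability is at most $2c(c_0^{-1}+2C)$. Take $c$ small. ∎

## 4. The Risk of the Cubic Spline

From now on $m=2$. Theorem 2 discards events of small probability, and these can govern the moments of the error. To control them we prove a bound with no exceptional set.

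**Theorem 3.** *Let $f\in C^1[0,1]$ be read by (1.1). Put $\beta=f'(t_0)$ and*
$$\omega(r)=\max\{|f'(t)-\beta|:t\in[0,1],\ |t-t_0|\le r\}.$$
*Let $p/q$, $q\ge1$, be a fraction in lowest terms with*
$$\Big|\frac{\beta}{n\delta}-\frac pq\Big|\le\frac1{q^2}, \tag{4.1}$$
*and let $q/n\le\rho\le1/3$. Then*
$$|\hat f'(t_0)-f'(t_0)|\le\frac{18\,\delta}{q\rho}+15\sum_{k\ge1}2^{-k}\omega(5k\rho). \tag{4.2}$$

The proof finds, for inequality constraints, a substitute for the familiar diagonal dominance of the equations of cubic spline interpolation.

**Proof.** Put $v=\hat f-f$ and $s=\hat f'-\beta$. Extend $\hat f$ linearly outside $[0,1]$. Then $s'$ is continuous, piecewise linear, and zero outside $(0,1)$.

If $w_i$ is the jump of $\hat f'''$ at $t_i$, then $\int\hat f''\varphi''=\sum w_i\varphi(t_i)$. When $v(t_i)>0$ the value $\hat f(t_i)$ may be lowered, so minimality forces $w_i\le0$. Similarly, $v(t_i)<0$ forces $w_i\ge0$. Thus
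$$s'\text{ is concave where }v>0\text{ and convex where }v<0. \tag{4.3}$$

Fix $x\in[0,1]$. Let $V$ be the set of points of $[0,1]$ within $5\rho$ of $x$, and put
$$\bar\omega=\max_V|f'-\beta|,\qquad\eta=2\rho\bar\omega+3\delta/q,\qquad\Omega=\bar\omega+2\eta/\rho.$$

*Every closed interval of length $\rho$ in $V$ contains a point where $|v|\le\eta$.* Such an interval contains $q$ consecutive samples, and on it $f$ is within $\rho\bar\omega$ of a line $L$ of slope $\beta$. Consider the numbers $y-L(t_i)$, where $y$ ranges over the thresholds and $t_i$ over these samples. By (4.1), they come within less than $\delta/q$ of every term of an arithmetic progression with difference $\delta/q$.

One of them therefore lies in $(\rho\bar\omega,\rho\bar\omega+3\delta/q)$. For it, $y>f(t_i)$, so $v(t_i)\le y-f(t_i)\le\eta$. In the same way $v\ge-\eta$ at some sample, and the assertion follows by continuity.

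We claim that
$$|s(x)|\le\tfrac12\max_V|s|+\tfrac32\Omega. \tag{4.4}$$
By symmetry assume $s(x)>\Omega$. Let $K$ be the component of $\{t\in[0,1]:s(t)\ge s(x)\}$ that contains $x$. On $K\cap V$ we have $v'>2\eta/\rho$. Consequently $|K|<3\rho$, since otherwise $K\cap V$ would contain two points at least $\rho$ apart with $|v|\le\eta$.

Let $x_1$ and $x_2$ be the first and last points of $K$ where $s$ attains its maximum $s_*$ on $K$. They are local maxima of the extended $s$, so $s'$ vanishes at both. At least one of the following holds:
$$x_2<1\ \text{ and }\ v(x_2)\ge0;\qquad\qquad x_1>0\ \text{ and }\ v(x_1)\le0. \tag{4.5}$$
If $0<x_1\le x_2<1$, this follows from $v(x_1)\le v(x_2)$. Suppose $x_2=1$, so that $x_1>0$. If $v(x_1)$ were positive, $s'$ would be concave on $(x_1-\varepsilon,\infty)$ for some $\varepsilon>0$. Being zero on $[1,\infty)$, it would be nonpositive there, contrary to the choice of $x_1$. The case $x_1=0$ is symmetric.

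The reflection $g(t)\mapsto-g(1-t)$ interchanges the alternatives in (4.5), so assume the first. Then $v>0$ just to the right of $x_2$. Moreover $v$ has a zero in $(x_2,1]$. Otherwise $s'$ would be concave on $[x_2,\infty)$ and zero both at $x_2$ and on $[1,\infty)$. It would vanish identically there, contrary to the choice of $x_2$.

Let $t$ be the first such zero if it is at most $x_2+2\rho$. Otherwise let $t\in[x_2+\rho,x_2+2\rho]$ satisfy $|v(t)|\le\eta$. In both cases $v>0$ on $(x_2,t)$, and the mean of $s$ over this interval is at most $\Omega$.

The function $g=s_*-s$ has $g(x_2)=g'(x_2)=0$, and $g'$ is convex on $[x_2,t]$ by (4.3). Hence $g(y)/(y-x_2)^2$ is nondecreasing, and the mean of $g$ is at most $g(t)/3$. Therefore
$$s_*-\Omega\le(s_*-s(t))/3,$$
which proves (4.4).

Finally, let $S_k=\max\{|s(t)|:t\in[0,1],\ |t-t_0|\le5k\rho\}$. By (4.4),
$$S_{k-1}\le\tfrac12S_k+\tfrac{15}2\,\omega(5k\rho)+9\delta/(q\rho).$$
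The $S_k$ are bounded, so iteration gives (4.2). ∎

We apply this to (3.1) with $m=2$, that is, to
$$Y(t)=\theta_0+\theta_1t+\int_0^tW(s)\,ds. \tag{4.6}$$
Now $\ell=\max\{1/n,(\delta/n)^{2/5},\delta\}$. Put
$$e=\hat f'(t_0)-Y'(t_0),\qquad\tau(r)=\frac\delta r+\frac{\delta}{nr^{5/2}}.$$

**Theorem 4.** *Let the signal be (4.6), and let $\ell$ be sufficiently small. For $\ell\le r\le\delta^{2/3}$ and every estimate $T$,*
$$\Pr(|e|>\sqrt r)\le C\tau(r),\qquad\Pr(|T-Y'(t_0)|\ge c\sqrt r)\ge c\,\tau(r). \tag{4.7}$$
*For every $\mu>0$,*
$$E|e|^\mu\asymp\inf_TE|T-Y'(t_0)|^\mu\asymp\ell^{\mu/2}+\int_\ell^{\max(\ell,\delta^{2/3})}r^{\mu/2-1}\tau(r)\,dr. \tag{4.8}$$
*In particular,*
$$Ee^2\asymp\inf_TE(T-Y'(t_0))^2\asymp\frac1n+\Big(\frac\delta n\Big)^{2/5}+\delta\log\frac1\delta. \tag{4.9}$$
*The constants depend only on $t_0,\theta_0,\theta_1$ and, in (4.8), on $\mu$.*

**Proof.** Write $u=Y(t_0)$, $\beta=Y'(t_0)$ and $z=\beta/(n\delta)$.

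*Upper bounds.* Let $\rho_*$ be the minimum of $\max\{\ell,q/n,(\delta/q)^{2/3}\}$ over reduced fractions satisfying (4.1). It depends only on $\beta$. Taking $q=1$ shows that $\ell\le\rho_*\le\max(\ell,\delta^{2/3})$.

The process $B(t)=W(t)-W(t_0)\min(t,t_0)/t_0$ is independent of $\beta$, and
$$\omega(r)\le\sup_{|t-t_0|\le r}|B(t)|+|W(t_0)|\,r/t_0.$$
The supremum has $\mu$th moment at most $Cr^{\mu/2}$. Theorem 3 with $\rho=\rho_*$ therefore gives
$$E(|e|^\mu\mid\beta)\le C(1+|\beta|)^\mu\rho_*^{\mu/2}. \tag{4.10}$$

We next show that, for $\ell\le r\le\delta^{2/3}$,
$$E\big[(1+|\beta|)^\mu;\ \rho_*>r\big]\le C\tau(r). \tag{4.11}$$
If $nr<2$, then $\tau(r)\ge1/2$ and there is nothing to prove. Otherwise Dirichlet's theorem gives a reduced fraction with $q\le nr$ and $|qz-p|\le1/(nr)$. It satisfies (4.1), so $\rho_*>r$ forces $q<\delta r^{-3/2}$.

The density of $\beta$, multiplied by $(1+|\beta|)^\mu$, is at most $C\exp(-|\beta|)$. The case $p=0$ requires $|\beta|\le\delta/r$, and contributes at most $C\delta/r$. For fixed $q$, the cases $p\ne0$ contribute at most
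$$\frac{C\delta}{qr}\sum_{p\ge1}\exp\Big(-\frac{n\delta p}{2q}\Big)\le\frac C{nr}.$$
Summing over $q<\delta r^{-3/2}$ proves (4.11).

The upper bound in (4.8) follows from (4.10) and (4.11). Taking $\mu=6$ and applying Markov's inequality conditionally on $\beta$, we also obtain
$$\Pr(|e|>\sqrt r)\le CE\big[(1+|\beta|)^6\min\{1,(\rho_*/r)^3\}\big]\le Cr^{-3}\Big(\ell^3+\int_\ell^rx^2\tau(x)\,dx\Big).$$
This is at most $C\tau(r)$, because $\tau(\ell)\ge1$ when $\ell\le\delta^{2/3}$.

*Lower bounds.* Let $Q=\lfloor\delta r^{-3/2}\rfloor$, so that $1\le Q\le nr$. Let $\mathcal B$ be the set of $\beta\in[-9,9]$ for which
$$|qz-p|\le1/(20nr)\quad\text{for some integers }p\text{ and }1\le q\le Q. \tag{4.12}$$
We claim that $|\mathcal B|\ge c\tau(r)$. The pair $p=0$, $q=1$ supplies length $\delta/(10r)$, which suffices if $nr^{3/2}\ge1$.

Otherwise put $Q'=\lfloor1/(nr^{3/2})\rfloor$. The sum of the reciprocal squares of the primes is less than $1/2$. Hence there are at least $QQ'/4$ coprime pairs with $1\le p\le Q'$ and $Q/4<q\le Q$. The intervals $|z-p/q|\le1/(20nrQ)$ are disjoint. In the variable $\beta$, each lies in $\mathcal B$ and has length $\delta/(10rQ)$. Their total length is at least $\delta/(80nr^{5/2})$, and the claim follows.

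Fix $\beta\in\mathcal B$. For $|t_i-t_0|\le r$, the numbers $(u+\beta(t_i-t_0))/\delta$ lie within $1/(10q)$ of one translate of $q^{-1}\mathbb Z$. For half the values of $u$ in each period $\delta/q$, this translate is at least $1/(4q)$ from $q^{-1}\mathbb Z$. At all these samples the tangent line is then more than $r^{3/2}/7$ from every threshold.

Let $\mathcal E$ be the event that $\beta\in\mathcal B$, that $u$ is such a value, and that
$$|W(t)-W(t_0)|\le\sqrt r/20\qquad\text{for }|t-t_0|\le r.$$
The last condition has a fixed positive probability. Given increments on $[t_0-r,t_0+r]$ that satisfy it, $(u,\beta)$ is an affine image of $(Y(t_0-r),Y'(t_0-r))$, with density bounded below on $[0,1]\times[-9,9]$. Thus $\Pr(\mathcal E)\ge c\tau(r)$.

Let $h(t)=r^{3/2}\psi((t-t_0)/r)$, where $\psi$ is a fixed smooth function supported in $(-1,1)$, with $|\psi|\le1/20$ and $\psi'(0)>0$. On $\mathcal E$, the signals $Y$ and $Y+h$ give the same data. At least one of them therefore belongs to the set $\mathcal D$ of signals on which $T$ errs by at least $h'(t_0)/2$.

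The integral $\int(h'')^2$ is constant, and integration by parts shows that $|\int h''\,dW|\le C$ on $\mathcal E$. By the Cameron–Martin formula,
$$\Pr(Y\in\mathcal D)=E\Big[1_{\mathcal D}(Y+h)\exp\Big(-\int h''dW-\tfrac12\int(h'')^2\Big)\Big]\ge c\Pr(\mathcal E,\ Y+h\in\mathcal D).$$
It follows that $\Pr(\mathcal E)\le C\Pr(Y\in\mathcal D)$, which completes (4.7).

Integrating (4.7) gives the integral in the lower bound (4.8), and (3.3) gives the term $\ell^{\mu/2}$. For $\mu=2$, the right side of (4.8) has order $\ell+\delta\log^+(\delta^{2/3}/\ell)$. Considering separately $\ell\le\delta^{5/6}$ and $\ell>\delta^{5/6}$ gives (4.9). ∎

## 5. The Limiting Distribution

The data say which points of the grid $n^{-1}\mathbb Z\times\delta\mathbb Z$ lie above the graph of the signal. In the middle range of (1.2), this grid, seen from the tangent line at $t_0$, becomes a random lattice.

Consider the space of translates of plane lattices of covolume one. It has a unique probability measure invariant under affine maps of determinant one. Let $\Lambda$ have this distribution. We use two known facts.

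- For a Borel set $D$, the expected number of points of $\Lambda$ in $D$ is its area $|D|$, and $\Pr(\Lambda\cap D=\emptyset)\le1/|D|$. See [1].
- Let a probability measure on untranslated lattices of covolume one be invariant under the shears $(x,y)\mapsto(x,y+sx)$. If it gives no mass to lattices containing a nonzero vertical vector, it is the $SL_2(\mathbb R)$-invariant probability measure. This is a case of Dani's theorem [4].

Random lattices arise as limits of fractional parts in [5] and [11]. Our proof of Lemma 5 follows the approach through invariant measures in [5].

Let $\Xi$ be the integral from 0 of a two-sided Wiener process, independent of $\Lambda$. Almost surely its graph misses $\Lambda$. A function $G$ *separates* if $G(x)\le y$ for every $(x,y)\in\Lambda$ above the graph of $\Xi$, and $G(x)\ge y$ for every one below it.

A *solution* is a separating $G\in H^2_{\rm loc}(\mathbb R)$ such that $\|G\|_R$ grows at most polynomially and
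$$\int G''\varphi''\ge0 \tag{5.1}$$
whenever $\varphi\in H^2$ has compact support and $G+\varphi$ separates. Condition (5.1) says that no separating change on a bounded interval makes $G$ smoother.

**Theorem 5.** *Almost surely there is exactly one solution $G$. Let the signal be (4.6), and let $n\to\infty$ with $\delta n^{3/2}\to\infty$ and $\delta n^{2/3}\to0$. Then*
$$(n/\delta)^{1/5}\big(\hat f'(t_0)-Y'(t_0)\big)\longrightarrow G'(0)$$
*in distribution. Moreover $\Pr(|G'(0)|>x)\asymp x^{-5}$ for $x\ge1$.*

Under these assumptions $\ell=(\delta/n)^{2/5}$, and both $N=n\ell$ and $K=\ell/\delta$ tend to infinity. Take $P(t)=u+\beta(t-t_0)$ in (2.4), and write $F_n,\hat F_n$ for the rescaled functions. The grid becomes
$$\Lambda_n=\Big\{\Big(\frac{i/n-t_0}{\ell},\ \frac{k\delta-u-\beta(i/n-t_0)}{\ell^{3/2}}\Big):i,k\in\mathbb Z\Big\},$$
which has covolume one.

**Lemma 5.** *The pair $(\Lambda_n,F_n)$ converges in distribution to $(\Lambda,\Xi)$, with locally uniform convergence in the second coordinate.*

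**Proof.** On a fixed bounded interval, for large $n$, the process $F_n$ has the law of $\Xi$ and is a function of $Y^\perp$ in (3.4). It therefore suffices to prove that $\Lambda_n$ converges in distribution to $\Lambda$ conditionally on $Y^\perp$. We may then assume that $(u,\beta)$ has a fixed nonsingular normal law.

The differences of points of $\Lambda_n$ are the vectors $(i/N,\ kN-i\beta K)$. Fix $r,H,B>0$. We bound the probability that $|\beta|\le B$ and some nonzero difference lies in $[-r,r]\times[-H,H]$.

For large $n$, $i=0$ is impossible. The case $k=0$ requires $|\beta|\le H/K$, whose probability tends to zero. For fixed $i\ne0$ and $N\ge2H$, at most $4B|i|K/N$ nonzero values of $k$ are possible. Each confines $\beta$ to an interval of length $2H/(|i|K)$. Summing over $0<|i|\le rN$, we find that the probability is at most $CBHr+o(1)$.

By Mahler's compactness criterion, the laws of $\Lambda_n$ are tight. Letting $r\to0$ also shows that, under any limit law, there is almost surely no nonzero vertical difference.

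Replacing $(u,\beta)$ by $(u+\ell^{3/2}s,\ \beta+\ell^{1/2}s')$ changes its law by $o(1)$ in total variation. It transforms $\Lambda_n$ by $(x,y)\mapsto(x,y-s-s'x)$. Every limit law is thus invariant under shears and vertical translations.

Dani's theorem identifies the law of the underlying lattice. Given that lattice, the vertical translations are dense in the quotient torus, since there is no vertical lattice vector. The translation is therefore uniform on the torus. ∎

**Lemma 6.** *Almost surely there is at most one solution.*

**Proof.** Fix a small negative power of two $\kappa$. Let $R$ be a large power of two, and put $\rho=R^{3/4}$. Call the intervals $[k\rho,(k+1)\rho]$ contained in $I_R$ *blocks*. Also divide $I_R$ into *pieces* of length $\kappa R$. Almost surely the following hold for all large $R$.

1. Over each block there are points of $\Lambda$ within vertical distance 1 above and below the graph of $\Xi$.
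2. Each piece contains a run of nine consecutive blocks such that every fourth divided difference of $\Xi$, with one node in each odd-numbered block of the run, exceeds $\rho^{-5/2}$.

Indeed, the first fails with probability at most $CR/\rho^2=CR^{-1/2}$. For the second, the event attached to a run depends only on the Wiener increments in that run. By scaling, its probability is a constant $p_0$. This constant is positive, because on $[0,9]$ the process $\Xi$ is uniformly close to $2x^4$ with positive probability. The second statement thus fails with probability at most $C\kappa^{-1}(1-p_0)^{c\kappa R^{1/4}}$. The Borel–Cantelli lemma applies, simultaneously for all $\kappa$.

Let $G_1,G_2$ be solutions, and put $U=G_1-G_2$. Suppose that $U>0$ throughout a piece. If $\varphi\le0$ is small and supported inside that piece, then $G_1+\varphi$ separates. By (5.1), $G_1''''\le0$ there as a distribution, so the fourth divided differences of $G_1$ are nonpositive.

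By statement 1, however, every block contains a point where $|G_1-\Xi|\le1$. By statement 2, some fourth divided difference of $G_1$ in the piece is then at least $\rho^{-5/2}-5\rho^{-4}>0$. This is a contradiction. Interchanging $G_1$ and $G_2$, we conclude that $U$ has a zero in every piece.

For any cutoff $\chi$ with $0\le\chi\le1$, both $G_1-\chi U$ and $G_2+\chi U$ separate. Adding the two inequalities (5.1) gives $\int U''(\chi U)''\le0$. Lemma 1 with $G=0$ and Lemma 2 with $\eta=0$ now give
$$\|U\|_R\le C\kappa^2\|U\|_{2R}$$
for all large powers of two $R$. Since $\kappa$ is arbitrarily small and $\|U\|_R$ grows at most polynomially, $U=0$. ∎

**Proof of Theorem 5.** By the proof of Theorem 2, the smallest constants $M_n$ for which Lemma 4(a) holds form a tight sequence. On bounded intervals $H^2$ embeds compactly in $C^1$. By Lemma 5 and Skorokhod's representation, we may therefore assume, along a further subsequence of any given subsequence, that almost surely
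$$\Lambda_n\to\Lambda,\qquad F_n\to\Xi,\qquad\hat F_n\to G,\qquad\sup_nM_n<\infty.$$
Here $\hat F_n$ converges locally in $C^1$ and weakly in $H^2$. The limit $G$ has polynomial growth. It separates because the graph of $\Xi$ misses $\Lambda$.

To verify (5.1), let $\varphi$ be supported in $I_R$, with $G+\varphi$ separating. Choose a smooth $G_0$ so close to $\Xi$ that it separates strictly over $I_{2R}$. For $0<\varepsilon<1$, the function
$$G_\varepsilon=(1-\varepsilon)(G+\varphi)+\varepsilon G_0$$
also separates strictly there. The compact region between its graph and that of $\Xi$ misses $\Lambda$. Hence $G_\varepsilon$ is admissible on $I_{2R}$ for all large $n$.

Let $\chi$ be a cutoff equal to 1 on $I_R$ and supported inside $I_{2R}$. By (2.1),
$$\int\hat F_n''\,[\chi(G_\varepsilon-\hat F_n)]''\ge0.$$
On expanding, every term converges except possibly $-\int\chi(\hat F_n'')^2$, which is weakly upper semicontinuous. The inequality therefore holds with $G$ in place of $\hat F_n$. Letting $\varepsilon\to0$ gives (5.1).

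Thus a solution exists, and by Lemma 6 every subsequence has the same limit law. Since $\hat F_n'(0)=\ell^{-1/2}e$, the asserted convergence follows.

Finally, fix $x\ge1$ and put $r=x^2\ell$. Eventually $r\le\delta^{2/3}$, and $\tau(r)\to x^{-5}$. Passing to the limit in (4.7), with $T=\hat f'(t_0)$, gives both tail bounds. ∎

**Remarks.** The limit law does not depend on $t_0$ or on the trend, and it has no fifth moment. The large errors come from slopes for which $\beta/(n\delta)$ is close to a fraction with small denominator. By (4.7), no estimate avoids them.

We have determined the moments and a limiting distribution only for $m=2$ and the model (4.6). For smoother signals the tangent line must be replaced by a polynomial of higher degree, and the rescaled grid is no longer a lattice. Theorems 1 and 2 give the optimal rate in that case, and the finer questions remain open.
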